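\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inr}[1]{\left\langle #1 \right\rangle}
\newcommand{\vol}{\operatorname{vol}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Question}[Theorem]{Question}
\numberwithin{equation}{section}

\begin{document}

\title{Approximating $L_p$ unit balls via sums of two vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a random vector in $\R^d$ whose marginals satisfy
$\|\inr{X,v}\|_{L_{2p}} \leq L\|\inr{X,v}\|_{L_p}$. We give a short, elementary proof of Mendelson's theorem that a trimmed empirical mean of $N \geq c(L)^p d\,\eps^{-2}\log(2/\eps)$ sample points approximates all the moments $\E|\inr{X,v}|^p$ within a factor of $1\pm\eps$. The proof uses no empirical process theory: by a comparison of volumes, every vector is a sum of two vectors at which the estimator is accurate, and the triangle inequality does the rest.

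The failure probability is at most $2\exp(-cL^{-2p}\eps^2N)$. This exponent is optimal; the original theorem loses a logarithmic factor in it unless more than $2p$ moments are assumed.
\end{abstract}

\section{Introduction}

Let $p \geq 1$ and let $X$ be a random vector in $\R^d$ that has finite $p$-th moments and is not supported in a proper linear subspace. The latter is automatic when $X$ is isotropic, that is, centred with identity covariance. Then
$$
\|v\| = \left(\E|\inr{X,v}|^p\right)^{1/p}
$$
is a norm on $\R^d$, and we denote its unit ball by $B$. The problem is to recover $B$, up to a small multiplicative error, from independent copies $X_1,\dots,X_N$ of $X$.

For an isotropic log-concave $X$ and $p \geq 2$, Gu\'edon and Rudelson \cite{GR} showed that the empirical mean $\frac1N\sum_{i=1}^N|\inr{X_i,v}|^p$ does so once $N \geq c(p,\eps)d^{p/2}\log d$. The power of $d$ is caused by a few large summands. Mendelson \cite{Men} discovered that if those are discarded, a sample of size proportional to $d$ is enough, and that log-concavity can be replaced by a moment condition.

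\begin{Definition}
For $q>p$, we say that an $L_q$-$L_p$ norm equivalence holds with constant $L$ if $\|\inr{X,v}\|_{L_q} \leq L\|v\|$ for all $v \in \R^d$.
\end{Definition}

\begin{framed}
For $0<\theta<1$, Mendelson's estimator is
\begin{equation} \label{eq:psi}
\Psi_{p,\theta}(v)=\frac1N\sum_{j \geq \theta N}\left(|\inr{X_i,v}|^p\right)_j^*
=\min_{|I|<\theta N}\ \frac1N\sum_{i \notin I}|\inr{X_i,v}|^p .
\end{equation}
Here $*$ stands for the non-increasing rearrangement, and $I$ ranges over subsets of $\{1,\dots,N\}$. The two expressions agree because the minimum is attained by deleting the $\lceil\theta N\rceil-1$ largest terms.
\end{framed}

\begin{Theorem}[Mendelson \cite{Men}] \label{thm:Men}
Let $X$ be isotropic and absolutely continuous, $p \geq 2$ and $0<\eps<1$. If $\theta=c_0\eps^2$ and $N \geq c_1^p\,d\,\eps^{-2}\log(2/\eps)$, then
\begin{equation} \label{eq:goal}
(1-\eps)\|v\|^p \leq \Psi_{p,\theta}(v) \leq (1+\eps)\|v\|^p \quad \text{for all } v \in \R^d
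\end{equation}
with probability at least
\begin{description}
\item{$(a)$} $1-2\exp(-c_2\eps^2N/\log^2(2/\eps))$, under an $L_{2p}$-$L_p$ norm equivalence with constant $L$;
\item{$(b)$} $1-2\exp(-c_2\eps^2N)$, under an $L_q$-$L_p$ norm equivalence with constant $L$ and $q>2p$;
\item{$(c)$} $1-2\exp(-c_2\eps^2N)$, if $X$ is log-concave, in which case $L$ is an absolute constant.
\end{description}
The constant $c_1$ depends only on $L$, while $c_0$ and $c_2$ depend on $L$ and $p$ (and on $q$ in $(b)$).
\end{Theorem}

\begin{Remark} \label{rem:constants}
In the arXiv text of \cite{Men}, the trimming level is misprinted as $c_0\eps^2N$, the constant $c_0$ is called absolute, and no dependence of $c_2$ on $p$ is recorded. The proof given there introduces a factor of $L^{-2p}$ in both constants (see Corollary 2.5 there). We show in Section \ref{sec:remarks} that this factor is necessary, and that the statement with constants independent of $p$ is false even for log-concave vectors.
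\end{Remark}

The proof in \cite{Men} compares the empirical and true measures of all the sets $\{|\inr{\cdot,v}| \in J\}$, where $J$ is an interval. It uses their VC dimension, a variance-sensitive entropy bound, Talagrand's concentration inequality and a peeling argument, and then locates the empirical quantiles and integrates the tails. That route can be shortened by quoting a relative deviation inequality for VC classes (see, e.g., \cite{CGM}), but the uniformity in $v$ then comes from the quoted theorem.

Later work on related problems also relies on substantial tools. Bartl and Mendelson use VC theory and Talagrand's inequality in \cite{BM1}, and generic chaining in \cite{BM2}. The results of Abdalla and Zhivotovskiy \cite{AZ} and of Oliveira and Rico \cite{OR} on covariance estimation, and those of Oliveira, Rico and Thompson \cite{ORT} on moment tensors, rest on PAC-Bayesian inequalities and estimates of the resulting smoothing errors. Oliveira and Resende \cite{ORe} study trimmed means in general classes, and their bounds involve the expected supremum of an empirical process. This suggests the following question.

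\begin{Question}
Can Theorem \ref{thm:Men} be deduced directly from the behaviour of $\Psi_{p,\theta}(v)$ at a single, fixed $v$?
\end{Question}

It can, and the three cases are covered by one statement that requires neither isotropy nor absolute continuity.

\begin{Theorem} \label{thm:main}
Let $p \geq 1$ and $0<\eps<1$, and assume an $L_{2p}$-$L_p$ norm equivalence with constant $L$. If
$$
0<\theta \leq \frac{\eps^2}{64L^{2p}} \qquad \text{and} \qquad N \geq \frac{32d}{\theta}\log\left(\frac{48p}{\eps}\right),
$$
then \eqref{eq:goal} holds with probability at least $1-2\exp(-\theta N/32)$.
\end{Theorem}

To recover Theorem \ref{thm:Men}, take the largest admissible $\theta$. Since $\log(48p/\eps) \leq 6p\log(2/\eps)$ and $2^{11}\cdot 6p \leq 2^{14p}$, we obtain \eqref{eq:goal} with probability at least $1-2\exp(-c_2\eps^2N)$ for
$$
c_0=2^{-6}L^{-2p}, \qquad c_1=2^{14}L^2, \qquad c_2=2^{-11}L^{-2p}.
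$$
This is $(a)$ without the logarithm in the exponent. It gives $(b)$, with no dependence on $q$, because the $L_q$ norm dominates the $L_{2p}$ norm. As in \cite{Men}, case $(c)$ follows from Borell's lemma: for a log-concave vector and $q>p \geq 1$, an $L_q$-$L_p$ norm equivalence holds with constant $Cq/p$, where $C$ is absolute \cite[Theorem 2.4.6]{BGVV}.

\vskip0.3cm

In what follows, $\vol$ is the Lebesgue measure on $\R^d$. If $W$ is a function of $X$, then $W_i$ is the same function of $X_i$ and $\PP_N W=\frac1N\sum_{i=1}^N W_i$.

\vskip0.3cm

The proof of Theorem \ref{thm:main} has two steps. In Section \ref{sec:fixed} we show that the estimator is very likely to be accurate at a fixed vector. Hence, for a typical sample, the vectors at which it is inaccurate fill a tiny part of the ball. In Section \ref{sec:all} we conclude that \emph{every} unit vector is a sum of two vectors at which the estimator is accurate, one of them short.

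The first step is the familiar comparison of trimming with truncation (see \cite{LM,OR,ORe}), and we claim no novelty for it. The ingredients of the second step are classical as well. The pigeonhole argument is the one behind Steinhaus' theorem on difference sets \cite{St} and the self-correction of linear maps by Blum, Luby and Rubinfeld \cite{BLR}. Integrating over directions in place of a union bound appears in Szarek's proof of Kashin's theorem \cite{Sz} and in the PAC-Bayesian method \cite{AC}. Our contribution is the observation that, combined with a triangle inequality for trimmed norms, these are all that Theorem \ref{thm:Men} requires.

\section{Trimming in a fixed direction} \label{sec:fixed}

In this section and the next, the assumptions of Theorem \ref{thm:main} are in force. We ask for accuracy at two trimming levels, one on each side of $\theta$.

\begin{framed}
Given the sample, a vector $w \in \R^d$ is \emph{good} if
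$$
\Psi_{p,\theta/2}(w) \leq \left(1+\frac{\eps}{2}\right)\|w\|^p
\qquad \text{and} \qquad
\Psi_{p,3\theta/2}(w) \geq \left(1-\frac{\eps}{2}\right)\|w\|^p .
$$
Otherwise it is \emph{bad}.
\end{framed}

\begin{Lemma} \label{lem:fixed}
Each fixed $w \in \R^d$ is bad with probability at most $3\exp(-\theta N/16)$.
\end{Lemma}

We need a special case of Bernstein's inequality: if $0 \leq W \leq 1$ and $\E W^2 \leq \Delta$, then for either choice of sign,
\begin{equation} \label{eq:bernstein}
\PP\big(\pm(\PP_N W-\E W) \geq \Delta\big) \leq \exp(-\Delta N/4).
\end{equation}
Indeed, $e^x \leq 1+x+x^2$ for $|x| \leq 1$, so $\E e^{\pm(W-\E W)/2} \leq e^{\Delta/4}$. By independence and Markov's inequality, the probability is at most $e^{-\Delta N/2}e^{\Delta N/4}$.

\begin{proof}[Proof of Lemma \ref{lem:fixed}]
The zero vector is good, so by homogeneity we may assume that $\|w\|=1$. Set
$$
Y=|\inr{X,w}|^p, \qquad \Delta=\frac{\theta}{4}, \qquad M=\frac{\eps}{16\Delta}, \qquad Z=\min\{Y,M\}.
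$$
Then $\E Y=1$ and $\E Y^2 \leq L^{2p} \leq \eps^2/(64\theta)=M^2\Delta$. Hence $\PP(Y>M) \leq \Delta$, and since $0 \leq Y-Z \leq Y^2/M$, we also have $1-M\Delta \leq \E Z \leq 1$.

The variables $\mathbf{1}_{\{Y>M\}}$ and $Z/M$ take values in $[0,1]$ and are dominated by $Y/M$, so \eqref{eq:bernstein} applies to both. Thus, with probability at least $1-3\exp(-\theta N/16)$,
$$
|\{i:Y_i>M\}|<2\Delta N=\frac{\theta N}{2}
\qquad \text{and} \qquad
1-2M\Delta \leq \PP_N Z \leq 1+M\Delta .
$$
On that event, deleting the indices for which $Y_i>M$ shows that
$$
\Psi_{p,\theta/2}(w) \leq \PP_N Z \leq 1+\frac{\eps}{16}.
$$
Moreover, for any set $I$ with $|I|<3\theta N/2=6\Delta N$,
$$
\frac1N\sum_{i \notin I}Y_i \geq \frac1N\sum_{i \notin I}Z_i \geq \PP_N Z-6M\Delta \geq 1-8M\Delta=1-\frac{\eps}{2}.
$$
Therefore $w$ is good.
\end{proof}

\section{Sums of two good vectors} \label{sec:all}

The passage to all directions rests on two deterministic facts. The first is the usual subadditivity of the error of best sparse approximation. Write $[x]_s=\Psi_{p,s}(x)^{1/p}$.

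\begin{Lemma} \label{lem:triangle}
If $x,y \in \R^d$, $s,t>0$ and $s+t<1$, then $[x\pm y]_{s+t} \leq [x]_s+[y]_t$.
\end{Lemma}

\begin{proof}
Let $I$ and $J$ attain the minima in \eqref{eq:psi} that define $[x]_s$ and $[y]_t$. Then $|I \cup J|<(s+t)N$, and the claim follows from the triangle inequality in $\ell_p$ on the coordinates outside $I \cup J$.
\end{proof}

Every use of Lemma \ref{lem:triangle} deletes more coordinates. That rules out the standard net argument, in which a vector is expanded as an infinite series of multiples of net points. The second fact provides an expansion with only two terms.

\begin{Lemma} \label{lem:two}
Let $0<\delta \leq 1$ and let $D \subset \R^d$ be a Borel set for which
\begin{equation} \label{eq:small}
\vol(D \cap 2B)<\tfrac12\vol(\delta B).
\end{equation}
Then every $v \in B$ can be written as $v=w+u$, where $w,u \notin D$ and $\|u\| \leq \delta$.
\end{Lemma}

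\begin{proof}
Both $\delta B$ and $v-\delta B$ are contained in $2B$. Hence each of the sets $\{u \in \delta B:u \in D\}$ and $\{u \in \delta B:v-u \in D\}$ has volume at most $\vol(D \cap 2B)$, and together they cannot cover $\delta B$. Take $u \in \delta B$ outside both and put $w=v-u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $\delta=\eps/(8p)$ and let $D$ be the random set of bad vectors. The functionals in \eqref{eq:psi} are jointly continuous in the vector and the sample, so Fubini's theorem applies. By Lemma \ref{lem:fixed},
$$
\E\vol(D \cap 2B)=\int_{2B}\PP(w \text{ is bad})\,dw \leq 3e^{-\theta N/16}\left(\frac{2}{\delta}\right)^d\vol(\delta B).
$$
By Markov's inequality and the condition on $N$, \eqref{eq:small} fails with probability at most
$$
6\left(\frac{16p}{\eps}\right)^d e^{-\theta N/16} \leq 2\left(\frac{48p}{\eps}\right)^d e^{-\theta N/16} \leq 2e^{-\theta N/32}.
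$$

Fix a sample for which \eqref{eq:small} holds. By homogeneity it is enough to verify \eqref{eq:goal} when $\|v\|=1$. Lemma \ref{lem:two} gives good vectors $w$ and $u$ with $v=w+u$ and $\|u\| \leq \delta$; in particular, $1-\delta \leq \|w\| \leq 1+\delta$. Applying Lemma \ref{lem:triangle} to $w=v-u$ and to $v=w+u$,
$$
[w]_{3\theta/2}-[u]_{\theta/2} \leq [v]_\theta \leq [w]_{\theta/2}+[u]_{\theta/2}.
$$
Put $a=(1-\eps/2)^{1/p}$ and $b=(1+\eps/2)^{1/p}$, and note that $b \leq 3a$. As $w$ and $u$ are good,
$$
0<a(1-4\delta) \leq a(1-\delta)-b\delta \leq [v]_\theta \leq b(1+2\delta).
$$
Finally, $(1-4\delta)^p \geq 1-4p\delta=1-\eps/2$ and $(1+2\delta)^p \leq e^{\eps/4} \leq 1+\eps/3$. Taking $p$-th powers,
\[
1-\eps \leq \left(1-\frac{\eps}{2}\right)^2 \leq \Psi_{p,\theta}(v) \leq \left(1+\frac{\eps}{2}\right)\left(1+\frac{\eps}{3}\right) \leq 1+\eps. \qedhere
\]
\end{proof}

\section{Concluding Remarks} \label{sec:remarks}

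Let us justify Remark \ref{rem:constants}. Take $d=1$ and $Y=|X|^p$, let $0<t<(1-\eps)\E Y$, and set $\alpha=\PP(Y>t)$. If fewer than $\theta N$ of the $Y_i$ exceed $t$, then $\Psi_{p,\theta}(1) \leq t$ and \eqref{eq:goal} is false. So the failure probability is at least $(1-\alpha)^N$ for every $\theta$, and if $\theta>\alpha$ it tends to $1$ as $N \to \infty$, by the law of large numbers. In both examples below, $X$ is symmetric and absolutely continuous, and rescaling makes it isotropic without affecting \eqref{eq:goal}.

First, let $|X|$ be a standard exponential variable and let $p \geq 2$ be an integer. Then $X$ is log-concave, and since $(3p)! \leq 27^p(p!)^3$, it satisfies an $L_q$-$L_p$ norm equivalence with $L=3$ for $q=2p$ and for $q=2p+1$. As $(p/4)^p \leq (e/4)^p\,p!<\frac12\E Y$, we may take $\eps=1/2$ and $t=(p/4)^p$, for which $\alpha=e^{-p/4}$. Thus $c_0$ and $c_2$ have to be exponentially small in $p$ in all three cases of Theorem \ref{thm:Men}.

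Second, let $\eps \leq 1/2$, $L^{2p} \geq 5$ and $\alpha=13\eps^2/(L^{2p}-1) \leq 13/16$. Let $Y$ be uniform on $[1-\eps,1]$ with probability $1-\alpha$, and uniform on $[1,1+6\eps/\alpha]$ with probability $\alpha$. Then
$$
\E Y>1+2\eps \geq \frac{1}{1-\eps}
\qquad \text{and} \qquad
\operatorname{var}(Y) \leq \E(Y-1)^2 \leq \frac{13\eps^2}{\alpha}=L^{2p}-1.
$$
Hence $\E Y^2 \leq L^{2p}(\E Y)^2$, which is the required norm equivalence, and we may take $t=1$. It follows that the largest trimming level in Theorem \ref{thm:main}, and the corresponding exponent $L^{-2p}\eps^2N$, are optimal up to absolute constants.

\vskip0.3cm

We make no such claim for the factor $\log(2/\eps)$ in the sample size, which is present in \cite{Men} too. Here it comes from the ratio $\vol(2B)/\vol(\delta B)$. More elaborate methods avoid it for log-concave vectors \cite[Section 4]{BM2}, for covariance matrices \cite{AZ,OR} and for moment tensors \cite{ORT}; the argument above does not recover those refinements.

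\end{document}
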